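# Ridgelet Thresholding Matches Sigmoidal Networks up to One Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much is lost when the best one-hidden-layer network is replaced by a thresholded ridgelet series? Candès showed that if logistic networks with polynomially bounded coefficients converge at the rate $n^{-r}$, then thresholding converges at the rate $n^{-r+\delta}$ for every $\delta>0$. We replace $n^\delta$ by $(\log n\,\log\log n)^r$, in every dimension $d\ge2$ and for a class of analytic activations containing the logistic function. For the normal sigmoid, which belongs to this class, the factor $(\log n)^r$ is necessary up to a power of $\log\log n$. Both bounds extend to larger coefficients: $n$ neurons with coefficients of size $e^L$ are worth at most $nL\log L$ ridgelets, and they can be worth $nL(\log L)^{-B}$.

## §1. Introduction

### 1.1 A comparison theorem

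A network with $n$ neurons and activation $\sigma$ is a function

$$g(x)=\sum_{i=1}^n c_i\,\sigma(k_i\cdot x-b_i),\qquad k_i\in\mathbb R^d,\quad b_i,c_i\in\mathbb R. \tag{1.1}$$

Finding the best network for a given target is a nonconvex problem. Ridgelets [1] offer an explicit alternative: expand the target in a fixed frame and keep the largest terms.

Theorem 5.1 of Candès [2] compares the two methods. Let $f$ be supported in the unit ball $D$. Suppose that logistic networks $f_n$, with $n$ neurons and coefficients growing polynomially in $n$, satisfy $\|f-f_n\|_{L_2(2D)}=O(n^{-r})$. Then the $N$-term thresholded series satisfies

$$\|f-f_N^{\rm rid}\|_{L_2(2D)}=O(N^{-r+\delta})\quad\text{for every }\delta>0. \tag{1.2}$$

The same conclusion is stated there for other smooth sigmoids and for Schwartz activations. This leaves open the true size of the loss $N^\delta$, and the role of the growth condition.

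### 1.2 Related work

The proof of (1.2) outlined in [2] rests on the sparsity of the ridgelet coefficients of a single neuron. For a single ridge function in the plane, Donoho [4] obtained a comparison with no loss. For general targets, (1.2) is an inverse theorem, and DeVore, Hanin and Petrova [3] point out how few of these are known for networks.

Recent inverse theorems [8, 9] concern ReLU$^k$ networks with prescribed inner parameters. Wang [12] uses Gevrey localization in a ridgelet transform to obtain lower bounds for ReLU$^k$ networks with a fixed $\ell_1$ budget. Nielsen [11] shows that coalescing translates of a radial Gaussian violate the natural Bernstein inequality in Besov spaces. We know of no published sharpening of (1.2) for the logistic function.

### 1.3 Our claim

We claim that the loss is governed by the logarithm of the size of the coefficients. The upper bound treats all the neurons together. In suitable coordinates, each frequency band of a network is nearly an exponential sum, and we prove a Bernstein inequality for such sums which requires no separation of the exponents. The lower bound comes from a wave with curved fronts, which is cheap for Gaussian neurons and expensive for ridgelets.

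## §2. Ridgelet Thresholding

Throughout, $d\ge2$, targets are real, $\|\cdot\|$ is the norm of $L_2(2D)$, and $\hat F(\xi)=\int F(z)e^{-i\xi\cdot z}dz$. For a sequence $\gamma$, let $e_N(\gamma)$ be the $\ell_2$ norm left after its $N$ largest entries are deleted.

Ridgelets are the functions

$$\psi_\mu(x)=2^{j/2}\psi\big(2^j(u\cdot x-b)\big),\qquad \mu=(j,u,b),\quad j=0,1,\dots,\quad (u,b)\in\mathbf S^{d-1}\times\mathbb R .$$

Here $\psi$ is a real Schwartz function whose moments all vanish. At $j=0$ other real Schwartz profiles may be used. At scale $j$, each ball of radius $2^{-j}$ contains a bounded number of the points $(u,b)$.

We fix any such system which is a frame for $L_2(2D)$; see [1, 2] for the construction. Thus the coefficients $\alpha_\mu(f)=\langle f,\psi_\mu\rangle$ satisfy $\|\alpha(f)\|_{\ell_2}\asymp\|f\|$. If $S$ is the frame operator, then $f=\sum_\mu\alpha_\mu(f)S^{-1}\psi_\mu$. Keeping the terms with the $N$ largest coefficients defines $f_N^{\rm rid}$, and

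$$\|f-f_N^{\rm rid}\|\lesssim e_N(\alpha(f)). \tag{2.1}$$

## §3. Ridgelets and Analytic Networks

We call $\sigma\in C^1(\mathbb R)$ an *analytic activation* if $\kappa=\sigma'$ is integrable and, for some $c_0>0$, each of the functions $\omega\mapsto\hat\kappa(\pm\omega)$, $\omega>0$, has a holomorphic extension to

$$\{|\omega|<c_0\}\cup\{|\arg\omega|<c_0\}\quad\text{bounded by } Ce^{-c_0|\omega|}. \tag{3.1}$$

The logistic function qualifies, since $\hat\kappa(\omega)=\pi\omega/\sinh\pi\omega$. So do $\tanh$, $\arctan$, the Gaussian $e^{-t^2/2}$, and the normal sigmoid $(2\pi)^{-1/2}\int_{-\infty}^te^{-s^2/2}ds$.

Let $r>0$, and let $L$ be nondecreasing with $\max(3,\log n)\le L(n)\lesssim n^{1/(d-1)}$. Our hypothesis on $f$ is that there are networks $f_n$ with $n$ neurons and coefficients $c_i^n$ such that

$$\|f-f_n\|=O(n^{-r}),\qquad \max_i|c^n_i|\le e^{CL(n)}. \tag{3.2}$$

The inner parameters $k_i,b_i$ are unrestricted.

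**Theorem 3.1.** *Let $\sigma$ be an analytic activation. If $f\in L_2$ is supported in $D$ and obeys (3.2), then*

$$\|f-f_N^{\rm rid}\|\lesssim n^{-r}\qquad\text{whenever } N\ge nL(n)\log L(n).$$

**Theorem 3.2.** *Let $\sigma$ be the normal sigmoid or the Gaussian, let $\mathcal N$ be an infinite set of positive integers, and put $B=12d+20$. There is an $f\in L_2$, supported in $D$ and obeying (3.2), such that for infinitely many $n\in\mathcal N$,*

$$\|f-f_N^{\rm rid}\|\gtrsim n^{-r}\qquad\text{whenever } N\le nL(n)(\log L(n))^{-B}.$$

Particular choices of $L$ give the following consequences.

- *Polynomial coefficients.* Under the hypotheses of Candès's theorem for the logistic function,
$$\|f-f_N^{\rm rid}\|=O\big(N^{-r}(\log N\,\log\log N)^r\big). \tag{3.3}$$
The same holds for every analytic activation. For the normal sigmoid, the error can exceed $cN^{-r}(\log N)^r(\log\log N)^{-Br}$ infinitely often.
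- *Coefficients of size $\exp(n^\theta)$, $0<\theta\le1/(d-1)$.* The error is $O\big((\log N/N)^{r/(1+\theta)}\big)$. For the normal sigmoid, the power of $N$ is best possible.
- *The exact growth condition.* For the normal sigmoid, (3.2) implies (1.2) if and only if $L(n)=n^{o(1)}$. For necessity, take for $\mathcal N$ an infinite set on which $L(n)\ge n^\theta$ for some $\theta>0$.

## §4. Exponential Sums

Call a set of points $\xi_\mu\in\mathbb R^d$ *sparse* if each cube $k+[0,1)^d$, $k\in\mathbb Z^d$, contains at most one of them. Let the amplitudes $a_\mu$ be supported in a fixed compact set $U_0$, with $\|a_\mu\|_{C^K}\le1$ and $K\ge d+1$. For a sparse set, put

$$\gamma_\mu(F)=\int F(z)\,a_\mu(z)\,e^{i\xi_\mu\cdot z}\,dz. \tag{4.1}$$

Since $|\gamma_\mu(F)|\lesssim\int|\hat F(\xi)|(1+|\xi+\xi_\mu|)^{-d-1}d\xi$, the Cauchy–Schwarz inequality gives

$$\|\gamma(F)\|_{\ell_2}\lesssim\|F\|_{L_2(U_0)}. \tag{4.2}$$

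**Lemma 4.1.** *Let $U_1$ be a bounded open neighborhood of $U_0$, let $0<p\le1$, and let $K$ be large in terms of $d$ and $p$. If $V$ is a translation invariant complex space of continuous functions on $\mathbb R^d$, of dimension $\Delta$, then*

$$\|\gamma(E)\|_{\ell_p}\le C\Delta^{1/p-1/2}\|E\|_{L_2(U_1)},\qquad E\in V,$$

*where $C$ depends only on $d,p,U_0,U_1$.*

The proof combines a trace count, familiar from Landau's density theorem [7] and from leverage scores [5], with annihilating filters of the kind used in Prony's method.

**Proof:** Let $M$ be large and let $\Omega=\{|z|\le 1/M\}$. Let $P$ be the orthogonal projection of $L_2(\Omega,dz/|\Omega|)$ onto the restriction of $V$, and put $\chi_\mu(z)=e^{-i\xi_\mu\cdot z}$. Apply (4.2), with a fixed amplitude equal to one on $D$, to each element of an orthonormal basis of the range of $P$. This gives

$$\sum_\mu\|P\chi_\mu\|_{L_2(\Omega,dz/|\Omega|)}^2\lesssim\Delta/|\Omega|\asymp\Delta M^d .$$

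Call $\mu$ good if its term is at most $1/2$. All but $O(\Delta M^d)$ indices are good.

For good $\mu$, put $q=\chi_\mu-P\chi_\mu$ and define the measure

$$d\nu_\mu=\frac{1_\Omega\,\chi_\mu\,\bar q\,dz}{\int_\Omega|q|^2}.$$

It has mass $1$ and total variation at most $2$. Every translate of $E$ is orthogonal to $q$, so $E_\mu=E/\chi_\mu$ satisfies $\int E_\mu(z+z')\,d\nu_\mu(z')=0$ for all $z$. Consequently $\int E_\mu a$ does not change when a test function $a$ is replaced by $a-\nu_\mu*a$. Moreover,

$$\|a-\nu_\mu*a\|_{C^m}\lesssim M^{-1}\|a\|_{C^{m+1}}.$$

Fix an integer $k>d(1/p-1/2)$ and make this replacement $k$ times, starting from $a_\mu$. If $K\ge k+d+1$, the new amplitudes have $C^{d+1}$ norms $O(M^{-k})$. For $M\ge M_0$ they are supported in a fixed compact subset of $U_1$. By (4.2),

$$e_{\lceil C\Delta M^d\rceil}(\gamma(E))\lesssim M^{-k}\|E\|_{L_2(U_1)} .$$

Take $M=2^iM_0$ and apply Hölder's inequality to the resulting blocks of the rearranged sequence, using (4.2) for the first block. We obtain

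$$\|\gamma(E)\|_{\ell_p}^p\lesssim\sum_{i\ge0}(\Delta2^{id})^{1-p/2}2^{-ikp}\|E\|^p_{L_2(U_1)},$$

and the series converges. □

## §5. Proof of the Upper Bound

For a network (1.1), write $\|g\|_*=\sum|c_i|$. The following estimate is the core of the argument.

**Proposition 5.1.** *There is a bounded linear map $\beta:L_2(2D)\to\ell_2$, with $\beta(f)=\alpha(f)$ whenever $f$ is supported in $D$, which has the following property. Let $0<p\le1$ and $L\ge3$. Let $g$ be a network with $n$ neurons and an analytic activation, and put $\varepsilon=e^{-L}\|g\|_*$. Then $\beta(g)=\beta'+\beta''$, where*

$$\|\beta'\|_{\ell_p}\lesssim(nL\log L+L^d)^{1/p-1/2}(\|g\|+\varepsilon),\qquad\|\beta''\|_{\ell_2}\lesssim\varepsilon. \tag{5.1}$$

*The constants depend only on $d$, $p$, $\sigma$ and the frame.*

### 5.1 A change of coordinates

If $j=0$ or $|b|>1.05$, put $\beta_\mu(h)=\int_Dh\psi_\mu$. On $D$ these ridgelets are $O(2^{-jm}(1+|b|)^{-m})$ for every $m$. This part of $\beta(h)$ therefore has $\ell_p$ norm $O(\|h\|)$ for every $p>0$.

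For the other indices, divide the sphere into finitely many small pieces and treat each separately. For a given piece, choose orthonormal coordinates $x=(y,t)\in\mathbb R^{d-1}\times\mathbb R$ such that

$$u\cdot x-b=u_d\,(t-v\cdot y-b'),\qquad u_d>0,\quad (v,b')\in Q_0=\{|v|\le0.01,\ |b'|\le1.1\}.$$

The cylinder $Z=\{|y|\le1.4,\ |t|\le1.4\}$ satisfies $D\subset Z\subset2D$. Fix $w\in C_c^\infty(|y|<1.1)$, real and equal to one for $|y|\le1$, and put

$$\beta_\mu(h)=\int_Zh(y,t)\,w(y)\,\psi_\mu(y,t)\,dy\,dt .$$

Clearly $\beta(f)=\alpha(f)$ if $f$ is supported in $D$.

Write $z=(\eta,s)\in\mathbb R^{d-1}\times\mathbb R$, and set

$$\begin{aligned}
U_0&=\{1/2\le s\le2,\ |\eta|\le1.1s\},\\
U_1&=\{1/3<s<3,\ |\eta|<1.2s\},\\
U_2&=\{1/4<s<4,\ |\eta|<1.4s\}.
\end{aligned}$$

For $\Lambda$ a power of two and $z\in U_2$, define

$$T_\Lambda h(z)=\Lambda^{1/2}s\int h(\eta/s,t)\,e^{-i\Lambda st}\,dt .$$

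Plancherel's theorem in $t$ gives

$$\sum_\Lambda\|T_\Lambda(h1_Z)\|_{L_2(U_2)}^2\lesssim\|h\|^2. \tag{5.2}$$

Choose a smooth real $\vartheta$ supported in $[1/2,2]$ with $\sum_\ell\vartheta(2^{-\ell}s)=1$ for $s>0$. Fourier inversion for $\psi$ and the substitution $\eta=sy$ give

$$\beta_\mu(h)=2\,\mathrm{Re}\sum_{\ell\in\mathbb Z}\int T_\Lambda(h1_Z)(z)\,a_{\mu,\ell}(z)\,e^{i\Lambda(v,b')\cdot z}dz,\qquad\Lambda=2^{j+\ell},$$

where

$$a_{\mu,\ell}(z)=\frac{2^{\ell/2}}{2\pi u_d}\,s^{-d}\,\vartheta(s)\,\hat\psi(-2^\ell s/u_d)\,w(\eta/s).$$

These amplitudes are supported in $U_0$. Since $\hat\psi$ is a Schwartz function which is flat at the origin, $\|a_{\mu,\ell}\|_{C^K}=O(2^{-m|\ell|})$ for all $K$ and $m$. For fixed $\ell$, the indices can be split into $O(2^{d|\ell|})$ families such that, in each family and at each scale, the points $\Lambda(v,b')$ are sparse.

It is therefore enough to prove boundedness and (5.1), with constants growing at most polynomially in $|\ell|$, for a sequence of the form

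$$\big(\gamma^\Lambda(T_\Lambda(h1_Z))\big)_{\Lambda\ge2^\ell}. \tag{5.3}$$

Here $\gamma^\Lambda$ is a map of type (4.1), with points in $\Lambda Q_0$ and with $K$ as large as we wish. Boundedness follows at once from (4.2) and (5.2).

### 5.2 A band of a network is nearly an exponential sum

Write $k_i=(k_i',\lambda_i)$. We take the Fourier transform of $g(y,\cdot)$ in the sense of distributions. Neurons with $\lambda_i=0$ contribute nothing for $s>0$, and

$$T_\Lambda g(z)=-i\Lambda^{-1/2}\sum_{m:\,\lambda_m\ne0}c_m\,\mathrm{sgn}(\lambda_m)\,\hat\kappa(\Lambda s/\lambda_m)\,e^{i\Lambda(k_m'\cdot\eta-b_ms)/\lambda_m}. \tag{5.4}$$

**Lemma 5.2.** *For $\Lambda\ge1$ there are translation invariant spaces $V_\Lambda$ of exponential polynomials, and elements $E^0_\Lambda\in V_\Lambda$, such that*

$$\sum_\Lambda\dim V_\Lambda\lesssim nL\log L,\qquad\sum_\Lambda\|T_\Lambda g-E^0_\Lambda\|^2_{L_2(U_2)}\lesssim\varepsilon^2 .$$

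**Proof:** For $\Lambda>e^{2L}$, take $V_\Lambda=\{0\}$ and use $|T_\Lambda g|\lesssim\Lambda^{-1/2}\|g\|_*$. At each of the remaining $O(L)$ scales, replace each factor $\hat\kappa(\Lambda s/\lambda_m)$ in (5.4) by a polynomial in $s$, with error $O(e^{-L})$ on $[1/4,4]$. The resulting error is $O(\Lambda^{-1/2}\varepsilon)$, as required. A polynomial of degree less than $q$ adds at most $q$ to the dimension.

Fix a neuron and put $\omega=\Lambda/|\lambda_m|$. We use (3.1) in three ways.

- If $\omega\ge4L/c_0$, the zero polynomial will do, and $q=0$.
- If $c_0/16<\omega<4L/c_0$, the function $\hat\kappa(\pm\omega s)$ is bounded and holomorphic in a fixed neighborhood of $[1/4,4]$. Bernstein's theorem on polynomial approximation allows $q\lesssim L$. There are $O(\log L)$ such scales.
- If $c_02^{-k-4}<\omega\le c_02^{-k-3}$ with $k\ge1$, the function is bounded and holomorphic for $|s|<2^{k+3}$. Taylor's formula allows $q\lesssim1+L/k$.

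The last case involves $O(L)$ distinct values of $k$. The total for one neuron is thus $O(L\log L)$. □

### 5.3 Localization

Formula (5.4) involves $g$ outside $2D$, where its norm is not controlled by $\|g\|$. The next lemma removes this difficulty. We postpone its proof to the Appendix. Fix $0<\delta_0<1$ such that $\overline{U_1}+\delta_0\overline D\subset U_2$.

**Lemma 5.3.** *For all large $\Lambda$ there is a smooth function $\rho_\Lambda$, supported in $|z|\le\delta_0$, with the following properties.*

1. *$0\le\hat\rho_\Lambda\le1$, and $1-\hat\rho_\Lambda\le e^{-c\Lambda}$ within distance $\Lambda/50$ of $\Lambda Q_0$.*
2. *For every network $g$, we have $|\rho_\Lambda*(T_\Lambda g-T_\Lambda(g1_Z))|\lesssim e^{-c\Lambda}\|g\|_*$ on $U_1$.*

**Proof of Proposition 5.1:** Consider (5.3) with $h=g$, and let $C_0$ be a large constant. The scales $\Lambda<C_0L$ carry $O(L^d+|\ell|)$ entries. By Hölder's inequality and the $\ell_2$ bound, these may be put in $\beta'$.

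For $\Lambda\ge C_0L$, let $H_\Lambda=1_{U_2}T_\Lambda(g1_Z)$ and $E_\Lambda=\rho_\Lambda*E^0_\Lambda$. Translation invariance gives $E_\Lambda\in V_\Lambda$. On $U_1$, write

$$H_\Lambda=(H_\Lambda-\rho_\Lambda*H_\Lambda)+(\rho_\Lambda*H_\Lambda-E_\Lambda)+E_\Lambda .$$

By Plancherel's theorem and Lemma 5.3(1), each of the $O(\Lambda^d)$ coefficients of the first term is $O(\Lambda^{d/2-K}\|g\|)$. Over all scales these have $\ell_p$ norm $O(\|g\|)$, and we put them in $\beta'$.

Convolution with $\rho_\Lambda$ is a contraction on $L_2$, so Lemmas 5.2 and 5.3(2) give

$$\sum_{\Lambda\ge C_0L}\|\rho_\Lambda*H_\Lambda-E_\Lambda\|^2_{L_2(U_1)}\lesssim\varepsilon^2 . \tag{5.5}$$

The coefficients of the second term form $\beta''$, and (4.2) gives the required bound.

Finally, (5.2) and (5.5) yield $\sum\|E_\Lambda\|_{L_2(U_1)}^2\lesssim(\|g\|+\varepsilon)^2$. By Lemma 4.1, Hölder's inequality and Lemma 5.2,

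$$\sum_\Lambda\|\gamma^\Lambda(E_\Lambda)\|_{\ell_p}^p\lesssim\sum_\Lambda(\dim V_\Lambda)^{1-p/2}\|E_\Lambda\|_{L_2(U_1)}^p\lesssim(nL\log L)^{1-p/2}(\|g\|+\varepsilon)^p.\qquad\square$$

### 5.4 Proof of Theorem 3.1

We telescope, as in [2]. Fix $p\le1$ with $1/p>r+1/2$, and let $2^m\le n<2^{m+1}$. Put $g_0=f_1$ and $g_k=f_{2^k}-f_{2^{k-1}}$ for $1\le k\le m$. Then $g_k$ has at most $2^{k+1}$ neurons, and $\|g_k\|\lesssim2^{-kr}$.

Apply Proposition 5.1 to $g_k$ with $L_k=C(L(2^k)+\log n)$, where $C$ is so large that $e^{-L_k}\|g_k\|_*\le n^{-r-1}$. Since $L(2^k)^{d-1}\lesssim2^k$,

$$2^kL_k\log L_k+L_k^d\lesssim2^kL(n)\log L(n)+\log^dn .$$

Now $\alpha(f)=\sum_{k\le m}\beta(g_k)+\beta(f-f_{2^m})$. Summing the geometric series, we obtain $\alpha(f)=\alpha'+\alpha''$ with

$$\|\alpha'\|_{\ell_p}^p\lesssim\big(nL(n)\log L(n)\big)^{1-p/2}n^{-rp},\qquad\|\alpha''\|_{\ell_2}\lesssim n^{-r}.$$

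The terms involving $\log^d n$ are absorbed because $1-p/2-rp>0$. Since $e_N(\alpha')\le N^{1/2-1/p}\|\alpha'\|_{\ell_p}$, the theorem follows from (2.1). □

## §6. Proof of the Lower Bound

Fix nonzero real functions $W\in C_c^\infty(\{|x|<1,\ x_1>1/2\})$ and $\chi\in C_c^\infty(1,2)$, both of Gevrey class $2$. For large $R$ and $J\ge\log^2R$, define

$$h(x)=R^{-1/2}\,W(x)\sum_{l\in\mathbb Z}\chi(s)\exp\Big(iR\Big(-\frac{s^3}{4x_1}+Jsx_2\Big)\Big),\qquad s=l/R. \tag{6.1}$$

We keep the notation $s=l/R$ throughout this section. Constants do not depend on $R$ or $J$. We show that $h$ requires about $JR^2$ ridgelets but only about $JR$ neurons.

### 6.1 The ridgelet coefficients are small

**Lemma 6.1.** *We have $\|\mathrm{Re}\,h\|\asymp1$. For every $K\ge0$,*

$$|\alpha_\mu(h)|\le C_KR^{-1/2}2^{-j/2}\big(2^j/(JR)\big)^K. \tag{6.2}$$

*In particular, $|\alpha_\mu(h)|^2\lesssim1/(JR^2)$.*

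**Proof:** Expand $\|\mathrm{Re}\,h\|^2$. The diagonal terms give $(2R)^{-1}\|W\|^2\sum_l\chi(s)^2\asymp1$. Two integrations by parts in $x_2$ bound the sum of the others by $O(J^{-2})$.

We next show that the integral of $h$ along any line parallel to the $(x_1,x_2)$-plane is $O(R^{-1/2})$. If $|dx_1/dx_2|\le1$ on the line, parametrize it by $x_2$. The phase has derivative at least $R(J-4)$ and second derivative $O(R)$. Each of the $O(R)$ integrals arising from the sum is thus $O(1/R)$.

Otherwise $Jx_2=vx_1+b$ on the line, with $|v|\le J$, and $W$ restricts to a uniformly smooth function $A(x_1)$ supported in $[1/2,1]$. If $|v|\ge8$, the derivative $Rs(v+s^2/(4x_1^2))$ of the phase has modulus at least $4R$, and we conclude as before.

If $|v|<8$, reduce $b$ modulo $2\pi$, apply Poisson summation in $l$, and put $\eta=sx_1$. The sum of the integrals becomes

$$R\sum_{q\in\mathbb Z}\iint\frac{\chi(s)A(\eta/s)}{s}\exp\Big(iR\Big(-\frac{s^4}{4\eta}+v\eta+(b-2\pi q)s\Big)\Big)\,d\eta\,ds .$$

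The Hessian determinant of the phase is $s^6/(2\eta^4)\ne0$. By stationary phase [6, §7.7], each integral is $O(1/R)$, uniformly in the linear terms. For $|q|$ larger than a constant, integration by parts in $s$ gives $O((Rq)^{-2})$. The whole expression is $O(1)$, which proves the bound on lines.

Every hyperplane is a union of parallel lines of this kind. Hence the Radon transform of $h$ is $O(R^{-1/2})$, which gives (6.2) for $K=0$.

An integration by parts in $x_2$ expresses $\alpha_\mu(h)$ through integrals of the same form, with $\chi/s$ in place of $\chi$ and with either $\partial_2W$ in place of $W$ or $\psi'$ in place of $\psi$. These are multiplied by factors $O(2^j/(JR))$. Iteration gives (6.2) for integer $K$, and geometric means give the other values. The last assertion is the case $K=1/2$. □

### 6.2 Few Gaussian neurons suffice

**Lemma 6.2.** *Put $n_0=JR(\log R)^{6d+8}$ and fix $K>0$. For every $m\ge n_0$ there is a Gaussian network with $O(m)$ neurons, and complex coefficients of modulus at most $\exp(CR\log^3R)$, which differs from $h$ on $2D$ by $O((n_0/m)^K)$.*

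We use nearly coincident neurons, a device found for instance in [10, 11]. Here they serve to continue the width of the Gaussian to almost imaginary values.

**Proof:** Our building block is the periodic Gaussian

$$\Theta_\tau(T)=\sum_le^{-\tau l^2+ilT}=\sqrt{\pi/\tau}\sum_ke^{-(T-2\pi k)^2/(4\tau)} .$$

For $0<\tau\le1$, $M\ge1$ and real $\xi,b$, truncation of the second series shows that, on $2D$,

$$\Theta_\tau(\xi\cdot x+b)\ \text{ is within }\ O(\tau^{-1/2}e^{-M^2/(4\tau)})\ \text{ of a network with }\ O(|\xi|+M)\text{ neurons}. \tag{6.3}$$

In Steps 1–3 we reach the error $O(R^{-\infty})$ with $O(n_0)$ neurons. This proves the lemma for $m\le n_0R^{2d+4}$.

*Step 1: complex widths.* For $\mathrm{Re}\,\zeta>0$, $|y|\le2$ and $T\in\mathbb R$, let

$$G_\zeta(y,T)=\Theta_{\zeta/R}(T-\zeta^2y).$$

This is holomorphic in $\zeta$. The $l$th term of its Fourier series has modulus

$$\exp\Big(-\frac{\mathrm{Re}\,\zeta}{R}(l-Ry\,\mathrm{Im}\,\zeta)^2+Ry^2(\mathrm{Im}\,\zeta)^2\,\mathrm{Re}\,\zeta\Big). \tag{6.4}$$

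Let $\phi$ be the conformal map from the unit disk onto $\{\mathrm{Re}\,\phi>0,\ |\mathrm{Im}\,\phi|<4\}$ given by $\sinh(\pi\phi(z)/8)=(1+z)/(1-z)$. Put $\zeta(z)=1/(2R)+\phi(z)$. By (6.4), the function

$$F(z)=e^{-64R\zeta(z)}G_{\zeta(z)}(y,T)$$

is $O(R)$ on the disk. The formula for $\phi$ shows that the points $\zeta=1/R+i\theta$, $0\le\theta\le3$, correspond to points with $|z|\le1-c/R$.

Interpolate $F$ at the nodes $z_k=kR^{-3}$, $0\le k<q$, where $q=\lceil R\log^2R\rceil$. Use Hermite's remainder formula on the circle of radius $1-c/(2R)$. For $|z|\le1-c/R$, the error is at most

$$CR^2\Big(\frac{1-c/R+qR^{-3}}{1-c/(2R)-qR^{-3}}\Big)^q=O(R^{-\infty}).$$

The Lagrange polynomials are bounded by $(2R^3)^q$. The numbers $\zeta_k=\zeta(z_k)$ are real and lie in $[2,3]$, while $|e^{64R\zeta}|=e^{64}$ for $\zeta=1/R+i\theta$.

Fix $a\in C_c^\infty(0,3)$ equal to one near $[1/2,2]$, and put

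$$\Phi(y,T)=\int a(\theta)\,G_{1/R+i\theta}(y,T)\,d\theta=\sum_l\Phi_l(y)e^{ilT}.$$

We have shown that, uniformly in $y$ and $T$,

$$\Phi=\sum_{k<q}C_k\,G_{\zeta_k}+O(R^{-\infty}),\qquad|C_k|\le\exp(CR\log^3R). \tag{6.5}$$

*Step 2: the Fourier coefficients.* By (6.4), $|\Phi_l(y)|\lesssim e^{-s^2+12|s|}$. Now let $s\in[1,2]$ and $y\in[1/2,1]$, and put $\theta_0=s/(2y)\in[1/2,2]$. Completing the square gives

$$\Phi_l(y)=e^{-iRs^3/(4y)}I(1/R),\qquad I(\epsilon)=\int a(\theta)\,e^{iRsy(\theta-\theta_0-i\epsilon)^2}d\theta .$$

The derivative $I'(\epsilon)$ is the same integral with $ia'$ in place of $a$. For $0\le\epsilon\le1/R$ it is $O(R^{-\infty})$, because $a'$ vanishes near $\theta_0$ and the factor $e^{2Rsy\epsilon(\theta-\theta_0)}$ is uniformly smooth. Evaluating $I(0)$ by the Fresnel integral, we find

$$\Phi_l(y)=e^{i\pi/4}\Big(\frac{\pi}{Rsy}\Big)^{1/2}e^{-iRs^3/(4y)}+O(R^{-\infty}). \tag{6.6}$$

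*Step 3: the cutoff.* On $\mathbb R^d\times\mathbb R$, define

$$X(\eta,s)=e^{-i\pi/4}(\eta_1/\pi)^{1/2}\,W(\eta/s)\,\chi(s).$$

This is a fixed, compactly supported function of Gevrey class $2$, so $|\hat X(\xi)|\lesssim e^{-c|\xi|^{1/2}}$. Put $P=\log^3R$. Expand $X$ in a Fourier series on $[-\pi P,\pi P]^{d+1}$, and keep the frequencies of length at most $P$. The result is

$$X_P(\eta,s)=\sum_{v,b}X_{v,b}\,e^{i(v\cdot\eta+bs)}.$$

It has $O(P^{2d+2})$ terms, $\sum|X_{v,b}|\lesssim1$, and $X_P=X+O(R^{-\infty})$ on the cube. For $x\in2D$,

$$\sum_{v,b}X_{v,b}\,\Phi\Big(x_1,\,Jx_2+\frac{v\cdot x+b}R\Big)=\sum_lX_P(sx,s)\,\Phi_l(x_1)\,e^{iJlx_2}=h(x)+O(R^{-\infty}).$$

Indeed, the terms with $|s|>P$ are negligible by Step 2. In the others we may replace $X_P$ by $X$ and use (6.6).

Insert (6.5) on the left. We obtain $O(qP^{2d+2})$ functions $\Theta_\tau(\xi\cdot x+b)$ with real parameters, $2/R\le\tau\le3/R$ and $|\xi|\lesssim J$. Apply (6.3) with $M=J$. Each error is $O(R^{1/2}e^{-J^2R/12})$, which outweighs the coefficients because $J\ge\log^2R$. The number of neurons is $O(JqP^{2d+2})=O(n_0)$.

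*Step 4: large $m$.* If $m>n_0R^{2d+4}$, put $M=\lceil(m/n_0)^{1/(2d+4)}\rceil\ge R$. The derivatives of order $k$ of $W(x)e^{-iRs^3/(4x_1)}$ are $O(R^k)$. Truncating its Fourier series on $[-\pi,\pi]^d$ at frequency $M^2$ therefore causes an error $O(M^{-\infty})$.

Up to this error, $h$ is a combination, with bounded coefficients, of $O(M^{2d+1})$ plane waves of frequency $O(JM^2)$. For each of them we use

$$e^{iT}=\frac eM\sum_{k=0}^{M-1}e^{2\pi ik/M}\,\Theta_1(T-2\pi k/M)+O(e^{-(M-1)^2})$$

and then (6.3). The resulting network has bounded coefficients, $O(JM^{2d+4})=O(m)$ neurons, and error $O(M^{-\infty})$. □

### 6.3 Proof of Theorem 3.2

For large $n\in\mathcal N$, write $L=L(n)$ and choose

$$R=L(\log L)^{-6d-11},\qquad J=\frac{n}{R(\log R)^{6d+8}} .$$

Then $n_0=n$ and $R\log^3R\le L$. Also $J\ge\log^2R$, because $L\lesssim n$, and

$$JR^2\ge nL(\log L)^{1-B}. \tag{6.7}$$

Take a rapidly increasing sequence $n_k\in\mathcal N$, with $n_{k+1}\ge4n_k$. Let $h_k$ be the real part of the corresponding function (6.1), and put

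$$f=\sum_kn_k^{-r}h_k .$$

We first check (3.2) for the Gaussian. Let $n_k\le m<n_{k+1}$. For each $i\le k$, apply Lemma 6.2 with the budget $\sqrt{mn_i}$ and with $K=2r+2$, and take real parts. Discard the terms with $i>k$. This uses $O(m)$ neurons with coefficients at most $e^{CL(m)}$. The error is at most a constant times

$$\sum_{i\le k}n_i^{-r}(n_i/m)^{r+1}+\sum_{i>k}n_i^{-r}\lesssim m^{-r}.$$

For the normal sigmoid, replace each Gaussian by $\sqrt{2\pi}\,(\sigma(t+\epsilon)-\sigma(t))/\epsilon$. The uniform error is $O(\epsilon)$, so the choice $\epsilon=e^{-C'L(m)}$, with $C'$ large, preserves (3.2).

Now let $N\le n_kL(n_k)(\log L(n_k))^{-B}$, and let $\mathcal T$ be the set of indices kept in $f_N^{\rm rid}$. Then

$$\langle f-f_N^{\rm rid},Sh_k\rangle=\sum_in_i^{-r}\sum_{\mu\notin\mathcal T}\alpha_\mu(h_i)\,\alpha_\mu(h_k).$$

We estimate three groups of terms.

- By Lemma 6.1 and (6.7), $\sum_{\mu\in\mathcal T}\alpha_\mu(h_k)^2=o(1)$. The lower frame bound shows that the term $i=k$ is at least $cn_k^{-r}$.
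- For $i<k$, the function $h_i$ is smooth and compactly supported. The vanishing moments of $\psi$ give $\sum_\mu2^{jK}|\alpha_\mu(h_i)|<\infty$ for every $K$. By (6.2), these terms are $O((J_kR_k)^{-K})$, with a constant depending only on $K$ and the earlier choices. Since $J_kR_k\ge n_k^{1/2}$, they are $o(n_k^{-r})$ if each $n_k$ is chosen large enough.
- The terms $i>k$ contribute $O(n_{k+1}^{-r})=o(n_k^{-r})$.

Since $\|Sh_k\|\lesssim1$, we conclude that $\|f-f_N^{\rm rid}\|\gtrsim n_k^{-r}$ for all large $k$. □

## §7. Discussion

Over the class of analytic activations, we have determined the loss in (1.2) up to a power of $\log\log N$. The exponent of $\log N$ is $r$ in every dimension $d\ge2$.

Two questions remain. The powers of $\log L$ in Theorems 3.1 and 3.2 do not match. Also, the lower bound relies on the quadratic exponent in (6.4), so it does not apply to the logistic function. For that activation we have proved (3.3), but we do not claim that the exponent of the logarithm is optimal.

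## §8. Appendix

**Proof of Lemma 5.3:** The construction is a variant of the Ehrenpreis cutoffs [6, §§1.4, 8.4]. Let $\varphi$ be a smooth, even probability density supported in $|z|\le\delta_0/2$. For an integer $q>d$, let $Y$ be a random vector with density proportional to $\hat\varphi(\xi/q)^{2q}$.

This function is at least $1/4$ for $|\xi|\le1$, and at most $(C_1q/|\xi|)^{2q}$ everywhere. Splitting the integral at $|\xi|=C_1q$ gives $(\mathbb E|Y|^q)^{1/q}\le C_2q$. We may assume $C_2\ge1$. Choose $q=\lfloor\Lambda/(100C_2)\rfloor$, put $Q=\{|v|\le0.05,\ |b|\le1.2\}$, and define

$$\hat\rho_\Lambda(\xi)=\mathbb P(\xi-Y\in\Lambda Q).$$

Property 1 follows from Markov's inequality, since $\mathbb P(|Y|>\Lambda/50)\le2^{-q}$.

If $Y'$ is uniform on $\Lambda Q$ and independent of $Y$, then

$$\rho_\Lambda(z)=(2\pi)^{-d}\,|\Lambda Q|\;\mathbb E\,e^{i(Y+Y')\cdot z}. \tag{8.1}$$

The characteristic function of $Y$ is a multiple of the $2q$-fold convolution of $\varphi(q\,\cdot)$. Hence $\rho_\Lambda$ is smooth and supported in $|z|\le\delta_0$.

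Fix $z_0\in U_1$. For both $h=g$ and $h=g1_Z$, the substitution $\eta=sy$ gives $\rho_\Lambda*T_\Lambda h(z_0)=\int hF$, where

$$F(y,t)=\Lambda^{1/2}\int\rho_\Lambda\big(z_0-s(y,1)\big)\,s^d\,e^{-i\Lambda st}\,ds .$$

The integrand vanishes unless $s(y,1)\in U_2$, so $F=0$ for $|y|\ge1.4$.

For $|y|<1.4$ we have $|Y'\cdot(y,1)|\le1.27\Lambda$ and $|(y,1)|\le2$. By (8.1) and Minkowski's inequality,

$$\big|\partial_s^k\rho_\Lambda(z_0-s(y,1))\big|\le C\Lambda^d(1.3\Lambda)^k,\qquad0\le k\le q.$$

Integrate by parts $q$ times in $s$. At most $d$ derivatives fall on $s^d$, and $q\le\Lambda$, so

$$|F(y,t)|\lesssim\Lambda^{d+1/2}(1.3/|t|)^q .$$

The integral of $|F|$ outside $Z$ is therefore $O(\Lambda^{d+1/2}(13/14)^q)=O(e^{-c\Lambda})$. Since $|g|\lesssim\|g\|_*$ everywhere, property 2 follows. □
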